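# VARIATIONAL INEQUALITIES AND ITERATED REGULARIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A variational inequality may be regularized by any continuous coercive bilinear form $b$, symmetric or not. It is shown that, in an infinite-dimensional Hilbert space, the iterated regularization with parameters satisfying $\sum 1/\varepsilon_n=\infty$ is bounded for all solvable convex minimization problems if and only if $b$ is symmetric. The same holds for alternating projections with respect to $b$. A skew part of rank two and arbitrarily small norm is enough to send the iterates to infinity.

For a constant parameter, the worst exponent of growth of the iterated regularization lies between $\theta^2/150$ and $\theta^2/4$, where $\tan\theta$ is the essential norm of the skew part of $b$ relative to its symmetric part. An elementary theorem on bilinear forms is proved in the appendix.

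---

Let $b$ be a continuous coercive bilinear form on a real Hilbert space $H$, and write $(f,v)$ for the value of $f\in H'$ at $v$. The symmetric part of $b$ is an equivalent inner product. We use it throughout, with the notation $((\cdot,\cdot))$ and $\|\cdot\|$. Thus

$$b(u,v)=((u,v))+((Ju,v)),\qquad b(v,v)=\|v\|^2, \tag{1}$$

where $J$ is a bounded skew-adjoint operator, the *skew part* of $b$.

Let $M$ be a closed convex set, $a$ a non-negative continuous bilinear form, and $A$ a Lipschitz operator with $-A$ monotone. Suppose that there is $u\in M$ with

$$a(u,v-u)\ge (Au,v-u)\qquad\text{for all } v\in M. \tag{2}$$

Lions and Stampacchia [1] for constant $A$, and Noor [2, Theorem 4] for nonlinear $A$, approximate a solution by adding $\varepsilon b(u,v-u)$ to the left side and letting $\varepsilon\to0$. The convergence is strong, and symmetry of $b$ plays no part. Nor is symmetry needed to define the projection $Q_Mx$, the unique $u\in M$ with

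$$b(u-x,v-u)\ge0\qquad\text{for all } v\in M. \tag{3}$$

This is a nearest point to $x$ up to a constant factor [2, Theorem 9].

It is natural to iterate these constructions. If each regularization is centred at the previous result, we obtain $u_n\in M$ from

$$a(u_n,v-u_n)+\varepsilon_n b(u_n-u_{n-1},v-u_n)\ge(Au_n,v-u_n)\qquad\text{for all } v\in M. \tag{4}$$

When $a$ is not symmetric this can diverge for an elementary reason. Take $M=H=\mathbb C$, $A=0$, $\varepsilon_n=1$, $b(u,v)=\operatorname{Re}[(1+i\tau)u\bar v]$ and $a(u,v)=\operatorname{Re}[-i\tau u\bar v]$. Then $u_n=(1+i\tau)u_{n-1}$.

We therefore consider minimization problems, where $a$ is symmetric and $A$ is the differential of a concave functional. Then (4) is a case of

$$\varepsilon_n b(u_n-u_{n-1},v-u_n)+\varphi(v)-\varphi(u_n)\ge0\qquad\text{for all } v\in H, \tag{5}$$

where $\varphi$ is proper, convex and lower semicontinuous. This determines $u_n$ uniquely, and $\varphi(u_n)$ is non-increasing whatever $b$ may be. The simplest case is the maximization of $f\in H'$ over $M$:

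$$u_n\in M,\qquad \varepsilon_n b(u_n-u_{n-1},v-u_n)\ge(f,v-u_n)\qquad\text{for all } v\in M. \tag{6}$$

Similarly, a point of $M$ on a closed hyperplane $Y$ may be sought by

$$u_n=Q_YQ_Mu_{n-1}. \tag{7}$$

The *solution set* is the set of minimizers of $\varphi$ for (5), the set of maximizers of $f$ on $M$ for (6), and $M\cap Y$ for (7). We always assume that $\varepsilon_n>0$ and $\sum1/\varepsilon_n=\infty$.

**PROBLEM 1**

For which forms $b$ do these iterations converge, or at least remain bounded, whenever the solution set is not empty?

For symmetric $b$ the iterates converge weakly. This is due to Martinet [3] and Brézis and Lions [4] for (5), and to Bregman [5] for (7). Güler [6] and Hundal [7] showed that the convergence need not be strong; see also [8]. In their examples, as always for symmetric $b$, the distance to each solution is non-increasing.

For nonsymmetric $b$, the solution maps of (3) and (5) are among the generalized resolvents of [9] and [10]. The convergent algorithms of [10] add an orthogonal projection to each step. We have found no published result which decides whether (5) itself must be bounded. In infinite dimensions the answer is as follows.

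**Theorem 1.**

*Let $H$ be infinite-dimensional, and fix the sequence $(\varepsilon_n)$. The following are equivalent.*

*(i) The form $b$ is symmetric.*

*(ii) Every sequence (5) with a non-empty solution set converges weakly.*

*(iii) Every sequence (6) with a non-empty solution set is bounded.*

*(iv) Every sequence (7) with a non-empty solution set is bounded.*

The failure for nonsymmetric forms can be described more precisely.

**Theorem 2.**

*Let $H$ be infinite-dimensional, let $b$ be nonsymmetric, and fix $(\varepsilon_n)$. There is an infinite-dimensional closed subspace $Z$ with the following property. Let $C\subset Z$ be non-empty, bounded, closed and convex. For either of the iterations (6) and (7), the data and $u_0$ can be chosen so that the solution set is exactly $C$ and any prescribed one of the following occurs:*

*(i) $\|u_n\|\to\infty$;*

*(ii) $(u_n)$ is unbounded, and every point of $C$ is a strong cluster point of it;*

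*(iii) $(u_n)$ is bounded, and every point of $C$ is a strong cluster point of it.*

The proof builds a polygon first and then a convex set which forces the iterates along it. Related realizations of a prescribed path occur for symmetric forms in [7] and [11].

The main point is Lemma 3. The polygon circles many times round a tiny loop in one fixed plane. The loops enclose a definite total area, as in the "pure area" example of rough path theory [12], and $J$ converts this area into an increase of norm. Convexity would ordinarily forbid such circling. It is made possible by a simultaneous motion in new directions, along a smoothed helix with orthogonal increments.

**Definition**

Two sets are *$b$-orthogonal* if $b(u,v)=b(v,u)=0$ for $u$ in the first and $v$ in the second.

Let $C$ be a non-empty closed convex set, and let $p_0,p_1,\dots$ be points with $d_j=p_j-p_{j-1}\ne0$. Put $\ell_j(x)=b(d_j,p_j-x)$. The polygon $(p_j)$ is *admissible for $C$* if, for every $j\ge1$,

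$$\sup\{\ell_j(x):\ x\in C,\ \text{or } x=p_l \text{ with } l>j\}<0. \tag{8}$$

Three lemmas prepare the proof. In the first two, $C$ and the $p_j$ lie in a closed subspace $V$, and $e$ is a unit vector $b$-orthogonal to $V$. We take $f=-b(e,\cdot)$ and $Y=\ker f$, so that $(f,x+re)=-r$ for $x\in V$.

Given numbers $c_0>c_1>\cdots$ tending to zero, put

$$\Delta_j=c_{j-1}-c_j,\qquad h_j(x)=c_j+\frac{\Delta_j\ell_j(x)}{\|d_j\|^2},\qquad M=\overline{\operatorname{conv}}\big(C\cup\{p_l+c_le:l\ge0\}\big). \tag{9}$$

Then $h_j(p_{j-1})=c_{j-1}$ and $h_j(p_j)=c_j$. The maximum of $f$ on $M$ is zero, so both (6) and (7) have the solution set $M\cap V\supset C$. We shall need the condition

$$h_j\le0\ \text{ on } C,\qquad h_j(p_l)\le c_l\qquad\text{for all } j\ge1,\ l\ge0. \tag{10}$$

**Lemma 1.**

*Assume (10).*

*(i) Put $L_j=\Delta_j+\|d_j\|^2/\Delta_j$ and $T_n=\sum_{k\le n}1/\varepsilon_k$. Suppose that every sum $L_1+\dots+L_j$ is one of the $T_n$. Then the sequence (6) with $u_0=p_0+c_0e$ runs along the polygon $(p_j+c_je)$, and visits every vertex.*

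*(ii) Suppose that $c_{j-1}/c_j=(1+\Delta_j^2/\|d_j\|^2)^{N_j}$ with positive integers $N_j$. Then the sequence (7) with $u_0=p_0$ runs along the polygon $(p_j)$, and visits every vertex.*

**Proof**

By (10), $r\ge h_j(x)$ for all $x+re\in M$. Equality holds on the edge $E_j$ joining $p_{j-1}+c_{j-1}e$ to $p_j+c_je$. Hence $\nu_j=e+\Delta_jd_j/\|d_j\|^2$ satisfies

$$b(\nu_j,v-u)=r-h_j(x)\ge0\qquad\text{for } u\in E_j,\ v=x+re\in M. \tag{11}$$

(i) Let $u(t)$ traverse the edges in order, covering $E_j$ with constant velocity in time $L_j$. On $E_j$,

$$u'+e=\frac{d_j-\Delta_je}{L_j}+e=\frac{\|d_j\|^2}{\Delta_jL_j}\,\nu_j .$$

Consecutive points $u_n=u(T_n)$ lie on a common edge $E_j$. So $\varepsilon_n(u_n-u_{n-1})+e$ is a positive multiple of $\nu_j$, and (11) gives (6).

(ii) Put $q=1+\Delta_j^2/\|d_j\|^2$. Let $y\in[p_{j-1},p_j]$ have $h_j(y)=c_{j-1}q^{-k}$, where $0\le k<N_j$. Put $r=h_j(y)/q$ and $y'=y+r\Delta_jd_j/\|d_j\|^2$. Then $h_j(y')=r\ge c_j$, so $y'+re\in E_j$. Since $y'+re-y=r\nu_j$, (11) shows that $Q_My=y'+re$. Also $Q_Y(y'+re)=y'$. Thus $N_j$ steps lead from $p_{j-1}$ to $p_j$. ∎

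**Lemma 2.**

*If $(p_j)$ is admissible for $C$, the $c_j$ can be chosen to satisfy (10) together with the hypothesis of either part of Lemma 1.*

**Proof**

Let $-\eta_j$ be the supremum in (8). Choose $\omega_j\in(0,\frac12]$ with

$$\omega_j\le\frac{\eta_j}{2\|d_j\|^2},\qquad \omega_j\Big(1+\max_{l<j}\frac{|\ell_{j+1}(p_l)|}{\|d_{j+1}\|^2}\Big)\le1 .$$

Suppose that $c_j\le\omega_jc_{j-1}$ for all $j$, so that $\Delta_j\ge c_{j-1}/2$. The first inequality gives $h_j\le0$ on $C$ and at $p_l$ for $l>j$. The second gives $h_{j+1}(p_l)\le c_{j-1}\le c_l$ for $l<j$. The remaining cases of (10) are equalities.

For (i), note that $L_j\to\infty$ continuously as $\Delta_j\to0$, and that $T_n\to\infty$. We may therefore choose the $\Delta_j$ successively so that $L_1+\dots+L_j$ is some $T_n$ and $\Delta_{j+1}\le\omega_j\Delta_j/2$. Then $c_j=\sum_{i>j}\Delta_i\le\omega_j\Delta_j\le\omega_jc_{j-1}$.

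For (ii), take $c_0=1$ and choose the $c_j$ successively. For fixed $c_{j-1}$, the quotient

$$\log(c_{j-1}/c_j)\big/\log(1+\Delta_j^2/\|d_j\|^2)$$

tends continuously to infinity as $c_j\to0$. It is thus a positive integer for arbitrarily small $c_j$. ∎

Now let $b$ be nonsymmetric and $H$ infinite-dimensional. By Theorem 4(i) of the appendix, $H$ contains a plane $\Pi$, two separable infinite-dimensional closed subspaces $Z$ and $W$, and a unit vector $e$, all mutually $b$-orthogonal. On $Z$ and $W$ the form $b$ is the inner product. The plane may be identified with $\mathbb C$ so that

$$b(y,y')=\operatorname{Re}[(1+i\tau)y\overline{y'}],\qquad\tau>0 .$$

Put $\beta=(1+\tau^2)^{1/2}$ and $V=\Pi\oplus Z\oplus W$. Fix an orthonormal basis of $W$.

**Lemma 3.**

*There is $\kappa\in(0,1)$, depending only on $\tau$, with the following property. Let $w\ne0$ lie in the span of a finite set of basis vectors of $W$, called used, and let $\delta>0$. Then there are points*

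$$x_j=s_jw+G_j+y_j,\qquad 0\le j\le N,$$

*such that*

*(a) $1=s_0>s_1>\dots>s_N$ and $\frac34\le s_N\le1-\kappa$;*

*(b) $G_j$ is a finite combination of unused basis vectors, $G_0=0$ and $\|G_j\|\le\|w\|$;*

*(c) $y_j\in\Pi$, $y_0=y_N=0$ and $\|y_j\|\le\delta$;*

*(d) $b(x_j-x_{j-1},x_j)<0$ for $1\le j\le N$, and $b(x_j-x_{j-1},x_l-x_j)>0$ for $1\le j<l\le N$;*

*(e) $\|x_N\|>(1+\kappa)\|w\|$.*

**Proof**

By homogeneity we may take $\|w\|=1$. Fix an integer $m\ge3$ with $\tau\cot(\pi/m)\ge2\beta+2$, and put

$$\eta=\frac1{8\beta m},\qquad S=\frac{\eta^2}2,\qquad\kappa=\frac{\eta^2}{16}.$$

Let $N$ be a multiple of $m$, and define $\rho>0$ by $N\rho^2=S$.

*The motion in the plane.* Let

$$y_j=\frac{\rho}{2\sin(\pi/m)}\,(e^{2\pi ij/m}-1),\qquad t_j=y_j-y_{j-1}.$$

The points $y_j$ run round a regular $m$-gon of side $\rho$, so

$$\|y_l-y_j\|\le\rho\min(|l-j|,m/2). \tag{12}$$

This gives (c) when $N$ is large. Since $\sum t_j=0$, we may measure $y_j$ from the centre of the polygon in the next sum, and we find

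$$\sum_{j=1}^Nb(t_j,y_j)=\frac S2\Big(1-\tau\cot\frac\pi m\Big). \tag{13}$$

*The motion in new directions.* With distinct unused basis vectors $e_1,\dots,e_{N+m-1}$, put

$$g_j=\rho\,(2\beta/m)^{1/2}(e_j+\dots+e_{j+m-1}),\qquad G_j=g_1+\dots+g_j .$$

Then $((g_i,g_j))=2\beta\rho^2(1-|i-j|/m)_+$. Hence $\|G_j\|^2\le2\beta mS\le1$, which is (b). For every integer $r\ge0$,

$$\tfrac12\min(r,m-1)\le\sum_{i=1}^r(1-i/m)_+\le\tfrac12(m-1).$$

Together with (12) and $|b(t_j,y)|\le\beta\rho\|y\|$ for $y\in\Pi$, this yields

$$((g_j,G_l-G_j))+b(t_j,y_l-y_j)\ge0\qquad(l>j). \tag{14}$$

It also yields $\beta\rho^2(1+\min(j,m))\le((g_j,G_j))\le\beta\rho^2(m+1)$. The numbers $q_j=((g_j,G_j))+b(t_j,y_j)$ therefore satisfy

$$\beta\rho^2\le q_j\le2\beta m\rho^2 .$$

So their sum $Q=q_1+\dots+q_N$ satisfies $\beta S\le Q\le S/(4\eta)=\eta/8$.

Moreover $2\sum((g_j,G_j))=\|G_N\|^2+\sum\|g_j\|^2=\|G_N\|^2+2\beta S$. By (13) and the choice of $m$,

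$$2Q\le\|G_N\|^2-S. \tag{15}$$

*The motion along $w$.* Put $s_j=1-(1+\eta)(q_1+\dots+q_j)$. These numbers decrease strictly, and $1-\eta/4\le s_N\le1-\beta S$. This gives (a), and also $(1+\eta)s_j>1$. Hence

$$b(x_j-x_{j-1},x_j)=q_j\big(1-(1+\eta)s_j\big)<0 .$$

For $l>j$, the quantity $b(x_j-x_{j-1},x_l-x_j)$ is the left side of (14) plus the positive number $(s_{j-1}-s_j)(s_j-s_l)$. This proves (d). Finally, by (15),

$$\|x_N\|^2=s_N^2+\|G_N\|^2\ge1-2(1+\eta)Q+2Q+S\ge1+\frac S2>(1+\kappa)^2 .\qquad∎$$

**Proof of Theorem 2**

*(a) Construction of the polygon*

Let $D$ be the diameter of $C$. Start at $z_0+w$, where $z_0\in C$ and $w$ is the first basis vector of $W$. The polygon is a succession of moves. Each move begins and ends at a point $z+w$, where $z\in C$ and $w\neq0$ is a combination of the basis vectors used so far. There are three kinds.

- A *contraction* is a single step from $z+w$ to $z+sw$, where $0<s<1$.
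- A *transfer* is a single step from $z+w$ to $z'+w/2$, where $z'\in C$. It is allowed only if $\|w\|>3D$.
- A *loop* passes through the points $z+x_j$ of Lemma 3. It is always followed by the contraction from $z+x_N$ to $z+sx_N$ with $\|sx_N\|=(1+\kappa)\|w\|$. Here $\frac12<s<1$, since $\|x_N\|\le\sqrt2\|w\|$.

The $k$-th loop is given a bound $\delta\le1/k$, to be restricted further in (b).

For case (i) we use only loops, each with its contraction. For the other cases, take $z_1,z_2,\ldots\in C$ clustering at every point of $C$, and proceed in rounds. In round $k$ we perform loops, at least one, and stop as soon as a loop with its contraction ends with $\|w\|>R_k$. We then transfer to $z_k$ and contract until $\|w\|\le1/k$. We take $R_k=3D+k$ in case (ii) and $R_k=3D+1$ in case (iii).

Each move multiplies the old vector $w$ by a factor less than one, and adds to the $W$-component only unused directions. This has the following consequence.

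(R) *Suppose that a move ends at $z+w$, and let $W_0$ be the span of the basis vectors used up to then. The $W_0$-components of the later vertices are $\lambda w$, where $\lambda\in(0,1)$ decreases along the polygon.*

For points of $C$ the same description holds with $\lambda=0$.

*(b) Admissibility*

Below, $x$ is a point of $C$ or a vertex after the move in question. Its components in $Z$ and $\Pi$ are $x_Z$ and $x_\Pi$, and $\lambda$ is its coefficient in (R). By (R), $\lambda$ is bounded away from 1 for each fixed move.

For a contraction from $z+w$,

$$\ell_j(x)=-s(1-s)(1-\lambda)\|w\|^2,$$

and (8) holds.

For a transfer from $z+w$,

$$\ell_j(x)=((z'-z,z'-x_Z))-\tfrac14(1-\lambda)\|w\|^2 .$$

If $x_Z=z'$, the first term vanishes. Otherwise $x\in C$ or another transfer has taken place. Then $\lambda\le\frac12$, and $\ell_j(x)\le D^2-\|w\|^2/8<0$. Again (8) holds.

Now let step $j$ belong to a loop ending at $z+x_N$, and let $s$ be the factor of the contraction which follows. By Lemma 3(d), $\ell_j$ is negative at $z$ and at the finitely many later vertices of this loop, and $\ell_j(z+x_N)\le0$. For the other points $x$ we have $\lambda\le s$. Since $d_j\in\Pi\oplus W_0$,

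$$\ell_j(x)=\lambda\ell_j(z+x_N)+(1-\lambda)\ell_j(z)-b(d_j,x_\Pi)\le(1-s)\ell_j(z)+\beta\|d_j\|\,\|x_\Pi\| .$$

The component $x_\Pi$ is non-zero only in later loops. When a new loop is constructed, only finitely many steps precede it. We choose its $\delta$ so that

$$\beta\|d_j\|\,\delta\le\tfrac12(1-s)|\ell_j(z)|$$

for every step of every earlier loop, with the corresponding $s$ and $z$. Lemma 3 permits this without changing $\kappa$. Thus (8) holds for all $j$.

*(c) Behaviour of the iterates*

By Lemmas 1 and 2, either iteration can be made to run along the polygon and to visit every vertex, apart from a multiple of $e$ which tends to zero.

Consider a loop starting from $z+w$, with its contraction. Each point of its edges has a component of length at least $\frac38\|w\|$ along $w$, and lies within $2\|w\|+1$ of $z$. In case (i), $\|w\|=(1+\kappa)^k$ after $k$ loops, so $\|u_n\|\to\infty$.

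In cases (ii) and (iii), round $k$ ends within $1/k$ of $z_k$. So every point of $C$ is a strong cluster point. The polygon is unbounded in case (ii), and bounded in case (iii).

*(d) The solution set*

It remains to prove that $M\cap V\subset C$. Let $g$ be a vector of $\Pi$ or a basis vector of $W$. Then $((p_l,g))\to0$. In the first case this holds because $\delta\to0$. In the second it holds by (R), because there are infinitely many loops and each has $s_N\le1-\kappa$.

A point $v\in M\cap V$ is a limit of convex combinations of points of $C$ and points $p_l+c_le$. Their $e$-components tend to zero and each $c_l$ is positive, so the weight of each fixed vertex tends to zero. Hence $((v,g))=0$ for all such $g$, and $v\in Z$. The $Z$-components of these combinations belong to $C$, so $v\in C$. ∎

**Proof of Theorem 1**

If $b$ is symmetric, (5) is the proximal iteration in the inner product $b$, with steps $1/\varepsilon_n$. It converges weakly when $\varphi$ has a minimizer and the steps have infinite sum [4]. Thus (i) implies (ii), which implies (iii).

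For symmetric $b$, the maps $Q_M$ and $Q_Y$ are non-expansive and fix $M\cap Y$. Thus (i) implies (iv).

By Theorem 2(i), each of (iii) and (iv) implies (i). ∎

**Remarks**

1. No smallness or compactness condition on $J\ne0$ restores boundedness. Theorem 2 applies to $b(u,v)=\sum u_kv_k+\tau(u_1v_2-u_2v_1)$ on $\ell^2$, for every $\tau\ne0$.

2. The example for (6) has $a=0$ and constant $A$, so it satisfies the hypotheses of [1]. The regularization with a fixed centre converges strongly on this same example. Moving the centre destroys the convergence, however fast the prescribed $\varepsilon_n$ tend to zero.

3. The curve in Lemma 1(i) satisfies $b(u',v-u)\ge(f,v-u)$ for all $v\in M$ and almost all $t$. So the three behaviours in Theorem 2 also occur for this evolution inequality. For symmetric $b$, its solutions converge weakly by Bruck's theorem [13].

## Rate of Growth

The size of $J$ does not affect whether unbounded sequences exist, but it does affect their speed. Define the *essential angle* $\theta\in[0,\pi/2)$ of $b$ by

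$$\tan\theta=\inf\{\|J-K\|:K\text{ compact}\}.$$

In this section $\varepsilon_n=1$. Put

$$\gamma(b)=\sup\ \limsup_{n\to\infty}\frac{\log(1+\|u_n\|)}{\log n},$$

the supremum being over all sequences (5) with a non-empty solution set.

**Theorem 3.**

*Let $H$ be infinite-dimensional. Then*

$$\frac{\theta^2}{150}\le\gamma(b)\le\sin^2\frac\theta2\le\frac{\theta^2}4 .$$

*The lower bound is already achieved by sequences (6). Moreover, if $\varphi$ has a minimizer, then $\varphi(u_n)-\min\varphi=O(n^{\mu-1})$ for every $\mu>1-\cos\theta$.*

The upper bound uses the energy $\frac12\|u\|^2+t\varphi(u)$, familiar from the symmetric case [6]. The new point is that the compact part of $J$ can be discarded.

**Proof**

*(a) Upper bound*

We may assume that $\min\varphi=\varphi(0)=0$. Put $d_n=u_n-u_{n-1}$. Let $x(t)$ be the piecewise linear curve with $x(n)=u_n$, and let $\Psi(t)=\int_t^\infty\|x'\|^2$.

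Taking $v=u_{n-1}$ in (5) gives $\varphi(u_n)+\|d_n\|^2\le\varphi(u_{n-1})$. So $\Psi$ is finite, and $\Psi(n)\le\varphi(u_n)$ for $n\ge1$. Taking $v=0$ gives $b(d_n,u_n)\le-\varphi(u_n)$. For $n-1<t<n$ it follows that

$$b(x'(t),x(t))=b(d_n,u_n)-(n-t)\|d_n\|^2\le-\Psi(t). \tag{16}$$

For $s\ge n$ we have $\varphi(x(s))\le\varphi(u_n)$ by convexity. Taking $v=x(s)$ therefore gives

$$b(d_n,x(s)-u_n)\ge0\qquad(s\ge n). \tag{17}$$

Put $c=\cos\theta$ and $E(t)=\frac12\|x(t)\|^2+t\Psi(t)$, and fix $\mu>1-c$. We claim that $E(t)=O(t^\mu)$.

Suppose not. Then there are $t_k\to\infty$ such that $E_k=E(t_k)\to\infty$ and $E(t)\le(t/t_k)^\mu E_k$ for $1\le t\le t_k$. Define

$$x_k(t)=E_k^{-1/2}x(tt_k),\qquad\Psi_k(t)=t_kE_k^{-1}\Psi(tt_k).$$

Then $\Psi_k'=-\|x_k'\|^2$ and $b(x_k',x_k)\le-\Psi_k$. Also

$$\tfrac12\|x_k(t)\|^2+t\Psi_k(t)\le t^\mu\qquad(1/t_k\le t\le1), \tag{18}$$

with equality at $t=1$. Passing to a subsequence, $x_k$ converges weakly to a curve $y$ in $H^1(s,1;H)$ for every $s\in(0,1)$. In particular $x_k(t)\to y(t)$ weakly for each $t\in(0,1]$, and $\|y(t)\|^2\le2t^\mu$.

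Fix $n$ and $s\in(0,1]$. Apply (17) at the time $st_k$, divide by $E_k^{1/2}$, and let $k\to\infty$. This gives $b(d_n,y(s))\ge0$ for every $n$. Hence $b(x(t),y(s))$ is non-decreasing in $t$. The same is then true of $b(x_k(t),y(s))$, and so of $b(y(t),y(s))$. Differentiating at $t=s$, we obtain

$$b(y',y)\ge0\qquad\text{almost everywhere.} \tag{19}$$

Put $w_k=x_k-y$ and $F_k=\frac12\|w_k\|^2+t\Psi_k$, so that

$$F_k'=((w_k',w_k))+\Psi_k-t\|x_k'\|^2 .$$

By (19),

$$c\Psi_k\le-c\,b(w_k',w_k)-c\,b(w_k',y)-c\,b(y',w_k).$$

Also $\|x_k'\|^2\ge\|w_k'\|^2+2((w_k',y'))$. With the notation

$$R_k=-c\,b(w_k',y)-c\,b(y',w_k)-2t((w_k',y')),$$

these inequalities and (1) give

$$\begin{aligned}F_k'&\le((w_k',(1-c)w_k+cJw_k))-t\|w_k'\|^2+(1-c)\Psi_k+R_k\\&\le\frac{(1-c)^2\|w_k\|^2+c^2\|Jw_k\|^2}{4t}+(1-c)\Psi_k+R_k .\end{aligned}$$

Since $w_k(t)\to0$ weakly, the definition of $\theta$ shows that

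$$\rho_k=\big(c^2\|Jw_k\|^2-\sin^2\theta\,\|w_k\|^2\big)_+$$

tends to zero pointwise. It does so boundedly on each interval $[s,1]$. As $(1-c)^2+\sin^2\theta=2(1-c)$, we arrive at

$$F_k'\le\frac{1-c}{t}F_k+R_k+\frac{\rho_k}{4t}.$$

Multiply by $t^{c-1}$ and integrate over $[s,t]$. The contribution of $R_k$ tends to zero by weak convergence, and that of $\rho_k$ by dominated convergence. By (18),

$$\limsup_k\,t^{c-1}F_k(t)\le\limsup_k\,s^{c-1}F_k(s)\le5s^{\mu+c-1}.$$

Letting $s\to0$ shows that $F_k(t)\to0$ for every $t\in(0,1]$. Hence $\int_t^1\|x_k'\|^2\le\Psi_k(t)\to0$, and $y$ is constant. As $\|y(t)\|^2\le2t^\mu$, it is zero. But then $F_k(1)=1$ by the equality in (18), a contradiction.

Thus $\|u_n\|=O(n^{\mu/2})$, and $\gamma(b)\le(1-c)/2=\sin^2(\theta/2)$. Finally,

$$n\varphi(u_{2n})\le\sum_{k=n+1}^{2n}|b(d_k,u_k)|\le(1+\|J\|)\,(n\Psi(n))^{1/2}\max_{k\le2n}\|u_k\|=O(n^\mu).$$

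Since $\varphi(u_n)$ is non-increasing, this proves the last assertion of the theorem.

*(b) Lower bound*

Suppose that $\theta>0$, and put

$$\tau=\theta/2,\qquad\sigma=\tau^2/4<\tfrac14,\qquad\lambda=1+\sigma/2 .$$

Take $V$ and $e$ from Theorem 4(ii), and identify $V$ with the complex space $L^2((0,\infty),\exp(-t)\,dt)$. The unit vectors $\xi_j(t)=\exp(ij\tau t/2)$ satisfy

$$b(\xi_j,\xi_{j+r})=k(r)=\frac{1+2r\sigma}{1+r^2\sigma},\qquad((\xi_j,\xi_{j+1}))=\frac1{1+\sigma}.$$

Here $k(1)\ge1+\frac45\sigma$, and cross-multiplication shows that $k(r)\ge k(r+1)>0$ for $r\ge1$.

Let $p_j=\lambda^j\xi_j$ and $C=\{0\}$, and return to the notation $d_j=p_j-p_{j-1}$. Then

$$\|d_j\|^2=\lambda^{2j-2}\Big(\frac{\sigma^2}4+\frac{2\lambda\sigma}{1+\sigma}\Big)\le3\sigma\lambda^{2j-2},$$

and

$$\ell_j(0)=\lambda^{2j-1}(\lambda-k(1))\le-\frac{\|d_j\|^2}{10}.$$

For $l>j$,

$$\ell_j(0)-\ell_j(p_l)=\lambda^{j+l-1}\big(\lambda k(l-j)-k(l-j+1)\big)\ge0 .$$

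Let $\Delta_j$ be the smaller root of $\Delta+\|d_j\|^2/\Delta=32^j$, and put $c_j=\sum_{i>j}\Delta_i$. The numbers $m_j=\|d_j\|^2/32^j$ satisfy

$$m_j\le\Delta_j\le2m_j,\qquad m_{j+1}=\frac{\lambda^2}{32}m_j\le\frac{m_j}{24}.$$

Hence $c_j\le\frac2{23}\Delta_j<\frac1{10}\Delta_j$. It follows that $h_j\le0$ at the origin and at $p_l$ for $l>j$.

If $l=j-r$ with $r\ge2$, then $\ell_j(p_l)\le\sqrt2\,r\|d_j\|^2$, because $\tau<1$ and $\|d_i\|$ increases with $i$. Therefore

$$h_j(p_l)-c_j\le3rm_j\le24^{r-1}m_j\le m_{l+1}\le c_l-c_j .$$

This proves (10).

Lemma 1(i) now applies with $L_j=32^j$. It gives a sequence (6) with $\|u_n\|\ge\lambda^j$ at $n=32+\dots+32^j\le32^{j+1}$. Consequently

$$\gamma(b)\ge\frac{\log\lambda}{\log32}\ge\frac{4\sigma/9}{7/2}\ge\frac{\theta^2}{150}.\qquad∎$$

**Remarks**

1. Theorems 2 and 3 divide the forms on an infinite-dimensional space into three classes, according to the behaviour of (5) on solvable problems with $\varepsilon_n=1$.

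   - If $J=0$, all sequences converge weakly.
   - If $J$ is compact and non-zero, some sequences tend to infinity, but all are $O(n^\mu)$ for every $\mu>0$.
   - If $J$ is not compact, some sequences exceed a positive power of $n$ infinitely often.

2. The second class contains the convection–diffusion form $\int_\Omega(\nabla u\cdot\nabla v+v\,\partial_1u)$ on $H^1_0(\Omega)$, for bounded open $\Omega$. Its skew part is compact by Rellich's theorem.

3. The exact value of $\gamma(b)$ for $\theta>0$ is not determined here. Nor do the examples decide what happens for special constraints, such as those of obstacle problems, since the sets $M$ are made for the purpose.

## APPENDIX

**Theorem 4.**

*Let $H$ be infinite-dimensional.*

*(i) If $J\ne0$, there are $\tau>0$, a plane $\Pi$ and an infinite sequence of unit vectors which are $b$-orthogonal to $\Pi$ and to each other. The plane can be identified isometrically with $\mathbb C$ so that $b(u,v)=\operatorname{Re}[(1+i\tau)u\bar v]$ on it.*

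*(ii) If $0<\tau<\tan\theta$, there are a unit vector $e$ and a closed subspace $V$ which is $b$-orthogonal to $e$. The subspace can be identified isometrically with a separable infinite-dimensional complex Hilbert space, with inner product $\langle\cdot,\cdot\rangle$, so that $b(u,v)=\operatorname{Re}[(1+i\tau)\langle u,v\rangle]$ on it.*

**Proof**

By (1), $v$ is $b$-orthogonal to $u$ exactly when it is orthogonal to both $u$ and $Ju$. So the vectors $b$-orthogonal to a given finite set form a closed subspace of finite codimension.

If $x,y$ are orthonormal and $((Jx,y))=\tau$, then the identification $x=1$, $y=i$ gives $b(u,v)=\operatorname{Re}[(1+i\tau)u\bar v]$ on their span.

(i) Take a unit vector $x$ with $Jx\ne0$, and put $y=Jx/\|Jx\|$ and $\tau=\|Jx\|$. Choose the sequence inductively, each vector being $b$-orthogonal to $x$, $y$ and its predecessors. The vector $e$ and the spaces $Z$ and $W$ used above are obtained by splitting this sequence into one vector and two infinite subsequences.

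(ii) Let $H_0$ be a closed subspace of finite codimension, with orthogonal projection $P$. Since $J-PJP$ has finite rank, $\|PJP\|\ge\tan\theta>\tau$. Hence $H_0$ contains orthonormal vectors $x,y$ with $((Jx,y))>\tau$. Moving $y$ continuously to $-y$ in the unit sphere of $H_0\cap x^\perp$, we can arrange that $((Jx,y))=\tau$.

Now take any unit vector $e$. Choose such pairs inductively, each $b$-orthogonal to $e$ and to the earlier pairs. Their closed span is the required subspace $V$. ∎
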